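# Agnostic learning under low-degree images of bounded product distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Blais, O'Donnell, and Wimmer [BOW10] proved that polynomial regression agnostically learns functions of halfspaces when the attributes are independent, and they asked about discrete distributions that are far from independent. We show that the independence may be *hidden*. Suppose the attributes are unknown constant-degree polynomials in polynomially many unobserved independent bits, whose biases are bounded away from 0 and 1. Then for fixed $k$ and $\epsilon$, functions of $k$ halfspaces can be learned improperly to error $\mathrm{Opt}+\epsilon$ in polynomial time. In particular, this holds under every distribution sampled by an unknown $\mathrm{NC}^0$ circuit. We make no mixing or anti-concentration assumption. The exponent of the running time depends on the fixed parameters, and we do not bound it explicitly.

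The algorithm computes its own features, using polynomials in the weight vector instead of polynomials in the example. Our main tool is a transfer theorem: for a constant number of suitably bounded low-degree polynomials in the hidden bits, sum-of-squares pseudo-moments are close to true moments.

## 1 Introduction

We consider binary classification when the attributes are produced from independent random bits that the learner never sees.

**Definition 1.1** *Let $0<\alpha\le 1/2$. An* $\alpha$-cube *is $\{0,1\}^m$ with a product distribution in which every bit has mean in $[\alpha,1-\alpha]$. A* $(d,\alpha)$-source *is the distribution of $\Phi(s)\in\mathbb Q^n$, where $s$ is drawn from an $\alpha$-cube with $m\le n$ and each coordinate of $\Phi$ is a real polynomial of degree at most $d$.*

Padding with zero attributes allows any $m\le\mathrm{poly}(n)$. The attributes may satisfy hard constraints, and one hidden bit may affect all of them. There is also no general way to recover $s$: under standard assumptions $\Phi$ can be a one-way function [AIK06].

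Our algorithm has the following outline.

> 1. Ignoring the labels, compute polynomially many subsets of the sample.
> 2. For each subset and each point $x_j$ in it, use convex programming to find constant-degree polynomials *in $w$* that approximate certain rational functions of $w\cdot x_j$.
> 3. Take the coefficients of these polynomials as the features of $x_j$.
> 4. Fit the labels by $L_1$ regression on these features, and choose the best threshold.

### 1.1 The learning framework

Examples $(x,y)$ are drawn i.i.d. from a distribution on $\mathbb Q^n\times\{-1,1\}$, where $n\geq 2$. The marginal of $x$ is an unknown source, and nothing is assumed about $y$. Let $\mathrm{err}(h)=\Pr[h(x)\ne y]$, and let $\mathrm{Opt}$ be the least error of a function in a class $\mathcal C$. An algorithm *agnostically learns* $\mathcal C$ if it outputs a polynomial-time evaluable hypothesis $h$ with $\mathbf E[\mathrm{err}(h)]\le\mathrm{Opt}+\epsilon$. Polynomial time means polynomial in $n$ and in the bit length of the attribute values.

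### 1.2 When regression is known to work

Kalai, Klivans, Mansour, and Servedio [KKMS08] showed that $L_1$ polynomial regression agnostically learns halfspaces under the uniform distribution on the cube and under log-concave distributions. Building on the noise sensitivity method [KOS04, Per04], [BOW10] treated arbitrary product distributions and some mixtures of them. Later work covers permutation-invariant distributions [Wim10] and product distributions on $\mathbb R^n$ [HY22].

For more general dependence, Kanade and Mossel [KM15] proposed using the spectrum of a Markov chain. The closest work to ours is that of Chandrasekaran, Gaitonde, Moitra, and Vasilyan [CGMV26], who extend the low-degree algorithm to high-temperature graphical models. Their framework uses a Poincaré inequality for Glauber dynamics under every pinning. A source can violate this simply by having two equal attributes. Feng, Yang, Yu, and Zhang [FYYZ26] learn $\mathrm{AC}^0$ under locally sampleable graphical models. Kou and Meka [KM25] handle other distributions on the cube, but compete with a smoothed optimum. We know of no earlier polynomial-time result for general sources, even when $\Phi$ is given.

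There are two obstacles to using polynomials in the attributes.

*Heavy tails.* For $d\ge3$, the tails of $w\cdot x$ can decay as slowly as $\exp(-t^{2/d})$. Polynomial approximation of the sign function is known to fail for tails of this kind [BS15].

*Multiple scales.* Take the single attribute $x=(s_0+\delta)\ell(s)$, where the linear form $\ell$ in the other bits is uniform on a fine grid in $[-1,1]$. A polynomial in $x$ of fixed degree and bounded $L_1$ norm is nearly constant on $[-\delta,\delta]$ when $\delta$ is small. Yet this interval holds half of the examples. In a general source, many unknown directions can behave this way.

### 1.3 Overview of our learning results

**Theorem 1.2** *Fix $d,\alpha,k,\epsilon$. There is a randomized polynomial-time algorithm that agnostically learns the class of functions of $k$ halfspaces under every $(d,\alpha)$-source. It is given neither $\Phi$ nor the biases.*

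The monomials of bounded degree in a source form another source. The theorem therefore also holds for functions of $k$ polynomial threshold functions of fixed degree.

**Corollary 1.3** *For fixed $k$ and $\epsilon$, the same conclusion holds under each of the following unknown distributions:*

1. *The output of an $\mathrm{NC}^0$ circuit on uniformly random bits.*
2. *The observed nodes, in the indicator encoding, of a polynomial-size Bayesian network of constant depth, in-degree, and alphabet size, whose nonzero conditional probabilities are at least a constant. Out-degrees and the set of hidden nodes are arbitrary.*
3. *The vector $As$, where $s$ is uniform on $\{0,1\}^{\mathrm{poly}(n)}$ and $A$ is any rational matrix.*

For item 2, give each node a constant number of biased coins for each setting of its parents. Each attribute then depends on a constant number of coins.

Theorem 1.2 follows from a statement about unlabeled data.

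**Theorem 1.4** *Fix $d,\alpha,\epsilon$. There are a constant $c$ and a randomized polynomial-time algorithm with the following property. Given $M\ge n^c$ independent points $x_1,\dots,x_M$ from a $(d,\alpha)$-source, it outputs a subspace $\mathcal F\subseteq\mathbb R^M$ of dimension at most $n^c$. For every halfspace $f$, with probability at least $1-\epsilon$ some $g\in\mathcal F$ satisfies $\frac1M\sum_j|g_j-f(x_j)|\le\epsilon$.*

These results do not contain those of [BOW10], which allow arbitrary biases and large alphabets and have explicit exponents.

### 1.4 Outline of technical results

Section 2 collects preliminaries. Section 3 overcomes the heavy tails. We show that $1/(1+(w\cdot x)^2)$ has a constant-degree approximation in $w$ whose average error has a sum-of-squares certificate, and we prove the transfer theorem. The proof uses an energy estimate, of the kind familiar from elliptic regularity, together with a theorem of Lasserre [Las06]. Earlier work gives certificates for hypercontractivity [BBH+12], subgaussianity [DHPT24], and anti-concentration [KKK19, RY20, BKR+24]. For our distributions anti-concentration is false.

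Section 4 proves a substitute. A soft indicator of the slab $\{w\cdot x\approx0\}$ is certifiably close to a sparse polynomial in the hidden bits. The proof passes to a cube of constant dimension by combining the independent copies of [BOW10] with the random blocks of [Per04].

Section 5 uses this sparsity to list the slabs, with a rounding method adapted from Ma, Shi, and Steurer [MSS16]. Alternating this step with outlier filtering in the style of [DKK+16] isolates each scale of the target halfspace.

## 2 Product spaces and pseudo-expectations

A *constant* is a quantity that does not depend on $n$, $m$, the sample size, or the particular source. The letter $C$ denotes constants that may change from line to line.

### 2.1 Orthogonal expansion

On an $\alpha$-cube, let $\phi_i$ be $s_i$ normalized to have mean 0 and variance 1. Then $|\phi_i|$ is bounded above and below by positive constants, and $\phi_i^2=1+\beta_i\phi_i$ with $\beta_i$ bounded. Write $\chi_A=\prod_{i\in A}\phi_i$ and $f=\sum_A\hat f(A)\chi_A$.

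Let $\Pi_K$ be the projection to degree at most $K$, and let $\mathbf E_A$ average over the bits in $A$. Define
$$\partial_Af=\mathbf E_A[\chi_Af]=\sum_{U\supseteq A}\hat f(U)\chi_{U\setminus A}.$$
Checking one coordinate at a time gives the product rule
$$\partial_B(fg)=\sum_{B_1\cup B_2=B}\theta_{B_1\cap B_2}\,\partial_{B_1}f\,\partial_{B_2}g,\qquad \theta_I=\prod_{i\in I}(\beta_i-2\phi_i).\tag{1}$$

We need a version of the hypercontractive inequality of [BBH+12] with polynomial dependence on one of the degrees.

**Lemma 2.1** *If $\deg f\le\Delta$ and $\deg g\le K$, then $C(K+1)^{2\Delta}\,\mathbf E[f^2]\,\mathbf E[g^2]-\mathbf E[f^2g^2]$ is a sum of squares in the coefficients of $f$ and $g$, where $C=C(\Delta,\alpha)$.*

**Proof:** The coefficient of $\chi_X$ in $fg$ is
$$\sum_{X=B\sqcup I\sqcup Y}\Big(\prod_{i\in I}\beta_i\Big)\sum_{W}\hat f(B\cup I\cup W)\,\hat g(Y\cup I\cup W),$$
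where $W$ is disjoint from $X$ and $|B\cup I\cup W|\le\Delta$. Since $|X|\le K+\Delta$, the outer sum has at most $C(K+1)^\Delta$ terms. Square, apply Cauchy–Schwarz to the outer and then the inner sum, and add over $X$. A given product $\hat f(A)^2\hat g(U)^2$ arises from at most $3^\Delta$ pairs $(B,I)$ and at most $(K+1)^\Delta$ sets $Y$. By Lagrange's identity, the slack in each use of Cauchy–Schwarz is a sum of squares. □

### 2.2 Anti-concentration on subcubes

For a subcube $\rho$, let $P_\rho$ be the restriction of $P$ to $\rho$, with norms taken under the conditional distribution. The influence of bit $i$ on $P$ is $\mathbf E[(\partial_iP)^2]$.

The invariance principle [MOO10] and the Carbery–Wright inequality [CW01] give the following. If $Q$ is nonconstant of degree at most $d$ and all its influences are at most $\tau\,\mathrm{Var}(Q)$, then
$$\Pr\big[|Q|\le\gamma\|Q\|_2\big]\le C(d,\alpha)\big(\gamma^{1/d}+\tau^{1/(8d)}\big).\tag{2}$$
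We deduce a regularity lemma in the style of [DSTW10].

**Lemma 2.2** *For all $d,\alpha,\eta$ there are $T$ and $c,\gamma\in(0,1)$ such that the following hold for every $P$ of degree at most $d$ on an $\alpha$-cube.*

*(a) There is a set of at most $T$ bits such that, with probability at least $c$, fixing them at random gives a subcube $\rho$ with $\|P_\rho\|_2\ge\frac12\|P\|_2$ and $\Pr_\rho[|P|<\gamma\|P_\rho\|_2]\le\eta$.*

*(b) There is a decision tree of depth at most $T$ with $\Pr_s[|P(s)|<\gamma\|P_{\rho(s)}\|_2]\le\eta$, where $\rho(s)$ is the leaf containing $s$.*

**Proof:** For (a), we may assume $\|P\|_2=1$. Fix the at most $d/\tau$ bits of influence at least $\tau$. By Lemma 2.1 and the Paley–Zygmund inequality, $\|P_\rho\|_2^2\ge1/2$ with probability at least some $2c$ that does not depend on $\tau$.

The expected sum of the squared influences of $P_\rho$ is at most $\sum_{i\text{ free}}\mathbf E[(\partial_iP)^4]\le Cd\tau$. So for small $\tau$, with probability at least $c$ we have both $\|P_\rho\|_2^2\ge1/2$ and all influences of $P_\rho$ at most $\tau^{1/4}$. For such $\rho$, use Chebyshev's inequality if $\mathrm{Var}(P_\rho)\le\tau^{1/8}$, and use (2) otherwise. Taking $\tau$ and $\gamma$ small proves (a).

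For (b), apply (a) with $\eta/2$, and recurse on the unsuccessful subcubes for $O(c^{-1}\log(2/\eta))$ rounds. □

### 2.3 Pseudo-expectations

For polynomials in $w\in\mathbb R^n$, write $p\preceq q$ if $q-p=\sigma_0+(1-|w|^2)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares of constant degree. A *pseudo-expectation* of even degree $D$ is a linear functional $\tilde{\mathbf E}$ on polynomials of degree at most $D$ that maps $1$ to $1$ and is nonnegative on all such expressions of degree at most $D$. Evaluation at a point of the unit ball is an example.

We use the following standard facts; see [FKP19].

- Pseudo-expectations satisfy the Cauchy–Schwarz inequality.
- One can optimize over them by semidefinite programming in time $n^{O(D)}$.
- If $\tilde{\mathbf E}p\le a$ for every $\tilde{\mathbf E}$ of degree $D$, then $p\preceq a'$ for every $a'>a$.
- A univariate polynomial that is nonnegative on $\mathbb R$ is a sum of squares. One that is nonnegative on $[0,\infty)$ has the form $\sigma_0(z)+z\sigma_1(z)$.

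Inequalities between matrices refer to the positive semidefinite order. For functions $f(w,s)$ that are polynomial in $w$, define
$$\langle f,g\rangle=\tilde{\mathbf E}\,\mathbf E_s[fg],\qquad\|f\|=\langle f,f\rangle^{1/2}.$$
The degree of $\tilde{\mathbf E}$ is always a constant, large enough for the expressions at hand.

**Definition 2.3** *A function $G(w,s)$ is* $\Delta$-tame *if it has degree at most $\Delta$ in each of $w$ and $s$, and $\mathbf E_s[G^2]\preceq\Delta$ with a certificate of degree at most $2\Delta$. It is* tame *if it is $\Delta$-tame for a constant $\Delta$.*

For example, $w\cdot\Phi(s)$ is tame if $\mathbf E[\Phi\Phi^\top]\le CI$. By Lemma 2.1, tame functions are closed under sums, products, and the projections $\Pi_K$. The lemma also shows that if $G$ is $\Delta$-tame and $f$ has degree at most $K$ in $s$, then
$$\|Gf\|\le C(K+1)^\Delta\|f\|.\tag{3}$$

## 3 From pseudo-moments to moments

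In this section all constants, including the required degree of $\tilde{\mathbf E}$, depend only on $\alpha$, the tameness bounds, and the stated parameters.

**Theorem 3.1** *Let $P$ be tame and $\delta>0$. There is a tame $u$ such that $\|(1+P^2)u-1\|\le\delta$ for every $\tilde{\mathbf E}$ of sufficiently large constant degree.*

**Theorem 3.2 (Transfer)** *Fix $N,\ell,\delta$, and let $G_1,\dots,G_N$ be tame. For every $\tilde{\mathbf E}$ of sufficiently large constant degree, there is a random vector in $\mathbb R^N$ whose moments of order at most $\ell$ are within $\delta$ of those of $(G_1,\dots,G_N)$ under $\tilde{\mathbf E}\,\mathbf E_s$.*

Both proofs use a polynomial cutoff that is close to 1 but suppresses the tails of the $G_i$. We build it from a function that dominates its own derivatives. Let the $G_i$ be $\Delta$-tame, let $V$ range over all the derivatives $\partial_AG_i$, including those with $A=\emptyset$, and put
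$$Z=\sum_VV^2 .$$
By Lemma 2.1, $Z$ is tame. For each $s$, both $Z-G_i^2$ and $2^\Delta Z-\sum_{V,B}(\partial_BV)^2$ are sums of squares.

**Lemma 3.3** *Fix $t\in(0,1]$ and an integer $J\ge1$. For each $K$ there is a tame $\omega_K$, not depending on $\tilde{\mathbf E}$, such that for every tame $H$,*
$$\big\|H\cdot\big((1+tZ)^J\omega_K-1\big)\big\|\to0\quad\text{as }K\to\infty.$$
*The convergence is uniform over $G_i$ and $H$ with given tameness bounds, and over $\tilde{\mathbf E}$ of degree sufficiently large in terms of $K$.*

**Proof:** On functions of degree at most $K$ in $s$, define $\mathcal Bu=u+t\,\Pi_K(Zu)$. Also define
$$\|f\|_{(j)}^2=\sum_U(1+|U|)^j\,\tilde{\mathbf E}[\hat f(U)^2].$$
Up to factors depending on $j$, this equals $\sum_{|A|\le j}\|\partial_Af\|^2$.

*An energy estimate.* We claim that
$$\|u\|_{(j)}\le C_j\|\mathcal Bu\|_{(j)},\quad\text{with $C_j$ independent of }K.\tag{4}$$
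Pair $\mathcal Bu$ with $\chi_A\partial_Au$, which has degree at most $K$. Substitute $u=\sum_{B\subseteq A}\chi_{A\setminus B}\,\mathbf E_B\partial_{A\setminus B}u$ in the product $Zu$. In the term indexed by $B$, averaging over the bits in $B$ turns $Z\chi_B$ into $\partial_BZ$. The remaining $\mathbf E_B$ can then be dropped, because no other factor depends on those bits. Hence
$$\langle\partial_A\mathcal Bu,\partial_Au\rangle=\|\partial_Au\|^2+t\sum_{B\subseteq A}\big\langle\chi_{A\setminus B}^2\,(\partial_BZ)\,\partial_{A\setminus B}u,\ \partial_Au\big\rangle.\tag{5}$$

Fix $s$ and $i\geq1$. Let $g$ and $(h_B)$ be polynomials in $w$, with $h_B=0$ unless $|B|=i$. By (1),
$$\sum_B(\partial_BZ)\,g\,h_B=\sum_{V,B_2}\big(g\,\partial_{B_2}V\big)\Big(\sum_{B_1}\theta_{B_1\cap B_2}\,(\partial_{B_1}V)\,h_{B_1\cup B_2}\Big).$$
The squares of the first factors have sum $\preceq CZg^2$. By Cauchy–Schwarz over $B_1$, the squares of the second factors have sum $\preceq CZ\sum_Bh_B^2$. Therefore
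$$\Big|\tilde{\mathbf E}\sum_B(\partial_BZ)\,g\,h_B\Big|\le C\,\tilde{\mathbf E}[Zg^2]^{1/2}\ \tilde{\mathbf E}\Big[Z\sum_Bh_B^2\Big]^{1/2}.\tag{6}$$

Let $e_j=\sum_{|A|=j}\big(\|\partial_Au\|^2+t\langle\partial_Au,Z\partial_Au\rangle\big)$, and sum (5) over $|A|=j$. The terms $\|\partial_Au\|^2$ and the terms with $B=\emptyset$ add up to at least $e_j/C$. Group the other terms by $A'=A\setminus B$, and apply (6) with $g=\partial_{A'}u$ and $h_B=\partial_Bg$. Cauchy–Schwarz over $A'$ and $s$ then gives
$$e_j\le C\,e_j^{1/2}\Big(\|\mathcal Bu\|_{(j)}+\sum_{i<j}e_i^{1/2}\Big).$$
Induction on $j$ proves (4).

*Inverting $\mathcal B$.* We have $\langle u,\mathcal Bu\rangle\ge\|u\|^2$. By (3), $\|\mathcal Bu\|^2\le\Lambda\|u\|^2$ for some $\Lambda=\Lambda(K)>1$. Thus $\mathcal N=1-\mathcal B/\Lambda$ satisfies $\|\mathcal Nu\|^2\le(1-1/\Lambda)\|u\|^2$. Set
$$\omega_K=\Big(\Lambda^{-1}\sum_{i<I}\mathcal N^i\Big)^J1 .$$
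This function is tame, and $\mathcal B^J\omega_K=(1-\mathcal N^I)^J1$. Choose $I=I(K)$ so that $\|\mathcal B^J\omega_K-1\|\le2^{-K}$. Then $\|\mathcal B^J\omega_K\|_{(j)}$ is bounded independently of $K$, for each $j$. By (4), so is $\|\mathcal B^i\omega_K\|_{(j)}$ for $0\le i\le J$.

*Removing the projection.* Let $u=\mathcal B^i\omega_K$. The difference $(1+tZ)u-\mathcal Bu=t(1-\Pi_K)(Zu)$ depends only on the part of $u$ above degree $K-2\Delta$. That part has norm $O(K^{-j/2})$ for every $j$. Now write
$$(1+tZ)^J\omega_K-\mathcal B^J\omega_K=\sum_{i<J}(1+tZ)^{J-1-i}\big((1+tZ)-\mathcal B\big)\mathcal B^i\omega_K .$$
By (3), the multiplications by $Z$ and $H$ cost only a fixed power of $K$. Taking $j$ large finishes the proof. □

**Lemma 3.4** *Let $G_1,\dots,G_N,H$ be tame and $0<\delta<1$. There is a constant $R$ such that for every $J$ there is a tame $\omega$, not depending on $\tilde{\mathbf E}$, with*
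$$\|\omega-1\|\le\delta,\qquad\|H(\omega-1)\|\le\delta,\qquad\sum_{j\le J}\frac{\langle\omega,G_i^{2j}\omega\rangle}{R^j\,j!}\le2\quad\text{for all }i.$$

**Proof:** Apply Lemma 3.3 with $t=1/(RJ)$ and $K$ large. Write $\omega=\omega_K$ and $\nu=(1+tZ)^J\omega$. For $z\ge0$ we have
$$\big((1+tz)^J-1\big)^2\le(z/R)^2(1+tz)^{2J},\qquad\sum_{j\le J}\frac{z^j}{R^jj!}\le(1+tz)^{2J}.$$
Since $Z$ is a sum of squares, we may substitute $z=Z$ and multiply by any square.

For $H'\in\{1,H\}$, the first inequality gives
$$\|H'(\nu-\omega)\|\le\|H'Z\nu\|/R\le(\|H'Z\|+1)/R.$$
This is at most $\delta/2$ for a constant $R$ independent of $J$. Also $\|H'(\nu-1)\|\le\delta/2$ for large $K$, which proves the first two bounds. The second inequality bounds the sum in the lemma by $\|\nu\|^2\le2$. □

**Proof of Theorem 3.1:** Take $R$ from Lemma 3.4, with $G_1=P$, $H=1$, and error $\delta/3$. Polynomials approximate every bounded continuous function uniformly with respect to the weight $e^{-x^2/(4R)}$; see [Lub07]. Approximating $1/(1+x^2)$ in this way gives a polynomial $p$ with
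$$\big((1+x^2)p(x)-1\big)^2\le\tfrac12(\delta/3)^2e^{x^2/R}\quad\text{for all }x\in\mathbb R.$$
For large $J$, the left side is everywhere at most $(\delta/3)^2\sum_{j\le J}x^{2j}/(R^jj!)$. Outside a fixed interval this follows by comparing degrees, and inside it by uniform convergence.

Take $\omega$ for this $J$, and let $u=p(P)\omega$. Then $\|(1+P^2)u-\omega\|\le\sqrt2\,\delta/3$ and $\|\omega-1\|\le\delta/3$. □

**Proof of Theorem 3.2:** Let $F$ be a nonnegative polynomial on $\mathbb R^N$, let $0<\eta<1$, and put $H=F(G_1,\dots,G_N)$. Take $R$ from Lemma 3.4 with error $\eta$.

Lasserre [Las06, Theorem 4.1] proved that for every nonnegative polynomial $f$, the polynomial $f+\eta\sum_i\sum_{j\le J}x_i^{2j}/j!$ is a sum of squares for some $J$. Apply this to $f(x)=F(\sqrt R\,x)$, substitute $x_i=G_i/\sqrt R$, and multiply by $\omega^2$. This gives $\langle\omega,H\omega\rangle\ge-2N\eta$. Moreover,
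$$|\langle\omega,H\omega\rangle-\langle1,H\rangle|=|\langle H(\omega-1),\omega+1\rangle|\le3\eta.$$
Hence $\tilde{\mathbf E}\,\mathbf E_s[F(G)]\ge-(2N+3)\eta$ once the degree exceeds a constant depending on $F$ and $\eta$.

Now suppose the theorem has counterexamples of unbounded degree, with a common tameness bound. Their vectors of pseudo-moments are bounded, so they have a limit point. This point lies outside the closure of the convex set of true moment vectors. A separating hyperplane gives a nonnegative polynomial $F$ whose pseudo-expectations converge to a negative number along a subsequence. This contradicts the previous paragraph. □

## 4 Sparsity of slabs

Let $h_\lambda(t)=1/(1+t^2/\lambda^2)$, a soft indicator of the event $|t|\le\lambda$. Call $u$ an *$\eta$-proxy* for $h_\lambda(P)$ if $\|(1+P^2/\lambda^2)u-1\|\le\eta$. For real numbers $u$ and $t$, we have
$$|u-h_\lambda(t)|\le|(1+t^2/\lambda^2)u-1|.\tag{7}$$

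We show that an average of proxies is almost orthogonal to every function that has no large Fourier coefficient. In this section $O(\cdot)$ hides absolute constants.

**Theorem 4.1** *Fix $d,\alpha$, $C_0\geq1$, and $0<\eta<1/10$, and let $L=\lceil\eta^{-2}\rceil$. There are scales $\frac1{10}=\lambda_0>\dots>\lambda_L>0$ such that for every $\Delta$ there are $\tau>0$ and $D$ with the following property.*

*Let $P=w\cdot\Phi(s)$, where $\deg\Phi\le d$ and $\mathbf E[\Phi\Phi^\top]\le C_0I$. Let $\tilde{\mathbf E}$ have degree at least $D$. Let $u_0,\dots,u_L,v$ be $\Delta$-tame, where $u_l$ is an $\eta$-proxy for $h_{\lambda_l}(P)$. If $\tilde{\mathbf E}\sum_A\hat v(A)^4\le\tau$, then*
$$\Big\langle\frac1L\sum_{l<L}u_l,\ v\Big\rangle\le O(\eta)(1+\|v\|).$$

**Proof:** Given $\lambda=\lambda_l$, we will define $\lambda'=\lambda_{l+1}$ and prove, for $u=u_l$ and $u'=u_{l+1}$, that
$$\langle u,v\rangle\le\|u-u'\|\,\|v\|+O(\eta)(1+\|v\|).\tag{8}$$
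We write $o(1)$ for errors that tend to 0 as $D$ grows.

*Reducing the degree.* Choose a power of two $K\ge2dC_0/(\eta\lambda)^2$. Let $s'$ be obtained from $s$ by resampling each bit with probability $1/K$. The pair $(s,s')$ is a constant-degree function on a larger $\alpha$-cube. So Theorem 3.2 applies to $P(s),P(s'),u(s),u(s')$. For any $f$,
$$\|f(s)-f(s')\|^2=2\sum_A\big(1-(1-1/K)^{|A|}\big)\tilde{\mathbf E}[\hat f(A)^2].$$
In particular, $\|P(s)-P(s')\|\le\eta\lambda$. For the true random vector given by Theorem 3.2, we may use (7) and the fact that $h_\lambda$ is $(1/\lambda)$-Lipschitz. This gives
$$\|u-\Pi_Ku\|\le\|u(s)-u(s')\|\le3\eta+o(1).$$
It is therefore enough to bound $\langle u,\Pi_Kv\rangle$.

*An inequality for real polynomials.* Choose a power of two $q\ge K/\eta^2$. Let $T_0$ and $\gamma$ come from Lemma 2.2(b) for fair bits, degree $d\log_2q$, and error $\eta^2$. Set $\lambda'=\gamma\eta^3\lambda$. This choice does not depend on $\Delta$.

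Let $Q$ have degree at most $d\log_2q$ on a uniform cube. Let $\sigma$ denote the norm of $Q$ on the leaf of its decision tree that contains the input, and let $b=\mathbf 1[\sigma\le\eta^2\lambda]$. Except with probability $2\eta^2$, we have $\gamma\sigma\le|Q|\le\sigma/\eta$. In that case $b=1$ implies $h_\lambda(Q)\ge1-\eta^2$, and $b=0$ implies $h_{\lambda'}(Q)\le\eta^2$. Thus
$$\|h_\lambda(Q)-b\|_2\le3\eta+\|h_\lambda(Q)-h_{\lambda'}(Q)\|_2.$$
The function $b$ is a decision tree of depth $T_0$, so its Fourier coefficients have absolute sum at most $2^{T_0}$. Hence, for every function $V$ on this cube,
$$\mathbf E[h_\lambda(Q)V]\le\big(3\eta+\|h_\lambda(Q)-h_{\lambda'}(Q)\|_2\big)\|V\|_2+2^{T_0}\Big(\sum_\zeta\hat V(\zeta)^4\Big)^{1/4},\tag{9}$$
where $\zeta$ ranges over the characters.

*Passing to a small cube.* Let $T$ be a large power of two. Draw independent copies $z_1,\dots,z_q$ of $s$, and assign each coordinate $i$ an independent uniform block $\mathrm{bl}(i)\in[T]$. For $a\in[q]^T$, let $s^a$ take its $i$th bit from the copy numbered $a_{\mathrm{bl}(i)}$. Each $s^a$ has the distribution of $s$. Its bits are constant-degree functions on the $\alpha$-cube that encodes $(z,\mathrm{bl})$.

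Identify $[q]^T$ with a uniform cube of dimension $T\log_2q$. Then $Q(a)=P(s^a)$ has degree at most $d\log_2q$ in $a$. Define
$$\xi_i(a)=\phi_i(s^a)-\frac1q\sum_{c=1}^q\phi_i(z_c),\qquad V(a)=\sum_{|A|\le K}\hat v(A)\prod_{i\in A}\xi_i(a).$$
For fixed $a$ and $\mathrm{bl}$, the pairs $(\xi_i,\phi_i(s^a))$ are independent across $i$ and have mean zero. Also $\mathbf E[\xi_i^2]=\mathbf E[\xi_i\phi_i(s^a)]=1-1/q$. It follows that
$$\|V(a)\|\le\|v\|,\qquad\|V(a)-(\Pi_Kv)(s^a)\|\le\sqrt{K/q}\,\|v\|\le\eta\|v\|.\tag{10}$$

Next fix $\mathrm{bl}$, and write $\hat V(\zeta)=\sum_A\hat v(A)\,c_{A,\zeta}(z)$. The functions $c_{A,\zeta}$ have degree at most $K$ in $z$ and are orthogonal for distinct $A$. Put $p_A(\zeta)=\mathbf E_z[c_{A,\zeta}^2]$, so that $\sum_\zeta p_A(\zeta)\le1$. By Lemma 2.1,
$$\sum_\zeta\mathbf E_z[\hat V(\zeta)^4]\preceq C_K\sum_{A,A'}\hat v(A)^2\,\hat v(A')^2\sum_\zeta p_A(\zeta)p_{A'}(\zeta),$$
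where $C_K$ depends only on $K$ and $\alpha$.

Each $\xi_i$ is a mean-zero function of the single block $a_{\mathrm{bl}(i)}$. So if $\mathrm{bl}$ is injective on $A$, then $p_A$ is supported on characters that involve exactly the blocks $\mathrm{bl}(A)$. For $A\ne A'$, the inner sum therefore vanishes unless $\mathrm{bl}$ has a collision on $A\cup A'$. A collision has probability at most $2K^2/T$. Hence
$$\tilde{\mathbf E}\,\mathbf E_{z,\mathrm{bl}}\sum_\zeta\hat V(\zeta)^4\le C_K\big(\tau+2K^2\Delta^2/T\big)\le(\eta2^{-T_0})^4\tag{11}$$
for small enough $\tau$ and large enough $T$.

*Transferring the inequality.* Apply Theorem 3.2, with moments up to order 6, jointly to the coefficients of $Q$ of degree at most $d\log_2q$ and to all the values $u(s^a),u'(s^a),V(a)$. These are constantly many tame functions. We obtain true random functions $Q,U,U',V$ on the small cube, with $\deg Q\le d\log_2q$.

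By (7), $U$ and $U'$ are within $\eta+o(1)$ of $h_\lambda(Q)$ and $h_{\lambda'}(Q)$ in $L_2$. Take the expectation of (9), and use Cauchy–Schwarz, Jensen's inequality, (10), and (11). This gives
$$\mathbf E_a\langle u(s^a),V(a)\rangle\le\big(6\eta+\|u-u'\|\big)\|v\|+\eta+o(1).$$
By (10) and $\|u\|\le1+\eta$, the left side is within $2\eta\|v\|$ of $\langle u,\Pi_Kv\rangle$. This proves (8).

*Averaging over scales.* The differences $h_{\lambda_l}-h_{\lambda_{l+1}}$ are nonnegative and sum to at most 1, so their squares also sum to at most 1. Applying Theorem 3.2 to $P,u_0,\dots,u_L$ and using (7), we get
$$\frac1L\sum_{l<L}\|u_l-u_{l+1}\|\le L^{-1/2}+2\eta+o(1)=O(\eta).$$
The theorem follows by averaging (8) over $l$. □

## 5 The learning algorithm

### 5.1 Subsets of the sample

Let $x_j=\Phi(s_j)$ for $j\in[M]$. For $S\subseteq[M]$, put $\mu(S)=|S|/M$ and $\Sigma_S=\frac1M\sum_{j\in S}x_jx_j^\top$. Give $\mathbb R^S$ the inner product $(y,y')_\mu=\frac1M\sum_{j\in S}y_jy_j'$, with norm $|y|_\mu$.

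For a subcube $\rho$, let $\pi_\rho$ be its probability and let $\Sigma_\rho=\mathbf E_\rho[\Phi\Phi^\top]$. We also write $\rho$ for the set $\{j:s_j\in\rho\}$.

Let $\Gamma$ be a constant, chosen after all the others. Call the sample *good* if the following hold for every subcube $\rho$ fixing at most $\Gamma$ bits, every $f$ of degree at most $\Gamma$, and all $w,\theta$:
$$\tfrac12\pi_\rho\,\mathbf E_\rho[f^2]\le\frac1M\sum_{j\in\rho}f(s_j)^2\le2\pi_\rho\,\mathbf E_\rho[f^2],\tag{12}$$
$$\mu\{j\in\rho:|w\cdot x_j|<\theta\}\le\pi_\rho\Pr\nolimits_\rho\big[|w\cdot\Phi|<\theta\big]+1/\Gamma.\tag{13}$$

For a suitable constant $c$, a sample of size at least $n^c$ is good with probability at least $1-\epsilon$. For (12), apply Hoeffding's inequality to the entries of the Gram matrices of the $\chi_A$. For (13), use the fact that slabs have VC dimension $O(n)$. We assume from now on that the sample is good. Since (12) compares quadratic forms in $\hat f$, it remains valid under any pseudo-expectation.

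When working with a set $S$, we whiten it by setting $\tilde x_j=\Sigma_S^{-1/2}x_j$, with the inverse taken on the range. Then $|\tilde x_j|\le\sqrt M$. The convex programs below thus have polynomially bounded data and solutions. All our estimates have slack, so polynomially many bits of precision suffice, and we omit rounding errors.

The sets produced by the algorithm need not be subcubes. The next lemma shows that this does no harm.

**Lemma 5.1** *For every $\eta>0$ there are constants $T,C_0$ with the following property. For every $S\subseteq[M]$ there is a decision tree of depth at most $T$ such that the leaves with $\Sigma_\rho\le C_0\Sigma_S$ cover all of $S$ except a set of measure at most $\eta$.*

We call such leaves *controlled*.

**Proof:** Let $T_1$ and $\gamma$ come from Lemma 2.2(a) with error $\eta/20$. We refine the tree in rounds. The potential is $\sum_\rho\mu(\rho)\,\mathrm{dens}(\rho)^2\le1$, where $\mathrm{dens}(\rho)=\mu(S\cap\rho)/\mu(\rho)$.

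If $\rho$ is not controlled, choose $w$ with $w^\top\Sigma_\rho w=1$ and $w^\top\Sigma_Sw<1/C_0$. Split $\rho$ on the bits given by Lemma 2.2(a). Some child $\rho'$ has $\Pr_{\rho'}[|w\cdot\Phi|<\gamma/2]\le\eta/20$. By (12), (13), and Markov's inequality,
$$\mu(S\cap\rho')\le\frac{\eta\,\pi_{\rho'}}{20}+\frac1\Gamma+\frac4{\gamma^2C_0}\le\frac\eta4\,\mu(\rho'),$$
provided $C_0$ and $\Gamma$ are large in terms of the final depth. So if $\mathrm{dens}(\rho)\ge\eta/2$, the split raises the potential by at least $\mu(\rho')\eta^2/16\ge\alpha^{T_1}\mu(\rho)\eta^2/64$.

Suppose the uncontrolled leaves hold more than $\eta$ of $S$. Then those of density at least $\eta/2$ have total measure at least $\eta/2$. Splitting all of them gains at least $\alpha^{T_1}\eta^3/128$. This bounds the number of rounds, and hence the depth, independently of $C_0$ and $\Gamma$. □

### 5.2 Polynomials in the weight vector

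**Lemma 5.2** *Fix $\lambda>0$ and $0<\eta<1$. Given $S$, one can compute in polynomial time constant-degree polynomials $(\psi_j(w))_{j\in S}$ with*
$$\frac1M\sum_{j\in S}\Big(\big(1+(w\cdot\tilde x_j)^2/\lambda^2\big)\psi_j(w)-1\Big)^2\preceq\eta^2 .\tag{14}$$
*In particular, $|\psi|_\mu^2\preceq4$.*

**Proof:** Apply Lemma 5.1 with error $\eta^2/4$. On each controlled leaf, $P=w\cdot\Sigma_S^{-1/2}\Phi/\lambda$ is tame. Theorem 3.1 gives a function $u_\rho$ whose squared residual is at most $\eta^2/8$. Put $\psi_j=u_\rho(w,s_j)$ on controlled leaves, and $\psi_j=0$ elsewhere. By (12), the left side of (14) has value at most $\eta^2/2$ under every pseudo-expectation of a suitable constant degree.

The maximum of this value over pseudo-expectations is a convex function of the coefficients of $\psi$. It depends only on the observed points, and a semidefinite program computes it along with a subgradient. Any $\psi$ of value at most 1 has $|\psi_j|\le2\sqrt M$ on the unit ball, so its coefficients are polynomially bounded. The ellipsoid method thus finds a $\psi$ of value at most $3\eta^2/4$, and duality gives (14).

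For the last claim, if $r_j$ denotes the residual in (14), then $\psi_j^2\preceq(1+r_j)^2\preceq2+2r_j^2$. □

### 5.3 Listing the slabs

We first give a general rounding lemma. The Gaussian contraction in its first step is due to [MSS16].

**Lemma 5.3** *Fix $\delta,\tau\in(0,1)$. Let $b(w)$ be a constant-degree polynomial map into an $r$-dimensional Euclidean space, with $|b|^2\preceq1$. Suppose there are vectors $a_1,\dots,a_N$, not given to the algorithm, such that:*

1. *$\sum_l(a_l\cdot y)^2\le|y|^2$ for all $y$.*
2. *For every orthogonal projection $\Pi$ and every $\tilde{\mathbf E}$ of large enough constant degree, if $v=\Pi b$ has $\tilde{\mathbf E}|v|^2\ge\delta$, then $\tilde{\mathbf E}\sum_l(a_l\cdot v)^4\ge\tau$.*

*Then in randomized time $\mathrm{poly}(n,r,N)$ one can list $\mathrm{poly}(r,N)$ vectors with the following property. For each $w$ in the unit ball, with probability at least $1-\delta$ one of them is within squared distance $2\delta$ of $b(w)$.*

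**Proof:** *One round.* Fix $v=\Pi b$ and a pseudo-expectation with $\tilde{\mathbf E}|v|^2\ge\delta$. For a unit vector $e$, define
$$W_e=\frac{\tilde{\mathbf E}[(e\cdot v)^2\,vv^\top]}{\tilde{\mathbf E}[(e\cdot v)^2]}.$$
This matrix is positive semidefinite and has trace at most 1. We will find $\mathrm{poly}(r,N)$ such matrices so that, with high probability, one of them has $a_l^\top W_ea_l\ge c$ for some $l$. Here $c>0$ is a constant.

By averaging, some $a=a_l$ satisfies
$$\tilde{\mathbf E}(a\cdot v)^4\ge\tau p/2,\qquad\text{where }p=\tilde{\mathbf E}(a\cdot v)^2+1/N.$$
For $L\in\{2,4,8,\dots\}$, let $\Theta_L$ project onto the eigenvectors of $\tilde{\mathbf E}[vv^\top]$ with eigenvalue at most $Lp$. Expanding $a$ in this eigenbasis gives $\sum_LL\,|a-\Theta_La|^2\le2$. So for some $L$ bounded by a constant, the vector $a''=a-\Theta_La$ has $L|a''|^2\le\tau/256$.

Put $y=\Theta_Lv$. Since $\tilde{\mathbf E}(a''\cdot v)^4\le|a''|^2p$, the inequality $(X+Y)^4\preceq8X^4+8Y^4$ gives $\tilde{\mathbf E}(a\cdot y)^4\ge\tau p/32$.

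Let $G$ be a matrix of independent standard Gaussians, and let $Y_G=\tilde{\mathbf E}[(y^\top Gy)\,yy^\top]$. For a unit vector $z$,
$$z^\top\mathbf E_G[Y_G^2]\,z=\max_{\|X\|_F=1}\tilde{\mathbf E}\big[(X\cdot y^{\otimes3})(y\cdot z)\big]^2\le(Lp)^2 .$$
Here we used Cauchy–Schwarz, the bound $\tilde{\mathbf E}[yy^\top]\le Lp\,I$, and $(X\cdot y^{\otimes3})^2\preceq\sum_{i,j}(X_{ij\bullet}\cdot y)^2$. The norm bound for Gaussian matrix series [Tro15] now gives $\mathbf E\|Y_G\|_{\rm op}\le Lp\sqrt{2\ln(2r)}$.

Write $G=g\,\bar a\bar a^\top+G'$, where $\bar a=a/|a|$ and the standard Gaussian $g$ is independent of $G'$. By Jensen's inequality, $Y_{G'}$ obeys the same bound. So with probability at least $1/\mathrm{poly}(r)$, we have $g>0$ and $\|Y_{G'}\|_{\rm op}\le g\tau p/128$. In that event the top eigenvector $e$ of $Y_G$ lies in the range of $\Theta_L$ and satisfies
$$\tilde{\mathbf E}[(a\cdot y)^2(e\cdot v)^2]\ge\tau p/64,\qquad\tilde{\mathbf E}(e\cdot v)^2\le Lp.$$
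The quadratic form $W_e$ is then at least $\tau/(64L)$ on $\Theta_La$ and at most $\tau/(256L)$ on $a''$. Hence $a^\top W_ea\ge\tau/(256L)\ge c$.

The algorithm tries all spectral cutoffs of $\tilde{\mathbf E}[vv^\top]$ and polynomially many $G$. It discards any $e$ with $\tilde{\mathbf E}(e\cdot v)^2<\tau/(64N)$. Enough trials make the failure probability as small an inverse polynomial as we need.

*Repeated rounds.* Put $\delta'=c^3/32$, and start with an empty list $E$. In each round, look for a pseudo-expectation with
$$\tilde{\mathbf E}|v|^2\ge\delta,\qquad\tilde{\mathbf E}\big[(\delta'-(f\cdot v)^2)\,vv^\top\big]\ge0\quad\text{for all }f\in E.$$
If there is none, stop. Otherwise compute the matrices above and diagonalize them. Add to $E$ their unit eigenvectors of eigenvalue at least $c/2$.

Each successful round adds a vector $f$ with $(a_l\cdot f)^2\ge c/2$ for some $l$. If $f'$ is added in a later round from a matrix $W$, then
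$$\tfrac c2(f\cdot f')^2\le f^\top Wf\le\delta',$$
so $|f\cdot f'|\le c/4$. Suppose the same $l$ occurs in $R$ rounds. Summing the corresponding vectors with suitable signs gives $R^2c/2\le R+R^2c/4$, so $R\le4/c$. The process therefore stops after at most $4N/c$ successful rounds, and we abort it if it runs longer.

When it stops, every $w$ in the ball with $|v(w)|^2\ge\delta$ has $(f\cdot v(w))^2>\delta'$ for some $f\in E$. Otherwise, evaluation at $w$ would be feasible.

*Branching.* Start from $\Pi=I$. Each $f\in E$ lies in the range of $\Pi$, and we recurse on $\Pi-ff^\top$, to depth $\lceil1/\delta'\rceil$. For a given $w$, some branch lowers $|\Pi b(w)|^2$ by at least $\delta'$ per step until it is below $\delta$. At every node, output a $\sqrt\delta$-net of the unit ball of $\ker\Pi$, a space of constant dimension. □

**Proposition 5.4** *For every $\delta>0$ there is a constant $\lambda_*>0$ with the following property. Given $S$, one can list $n^{O(1)}$ subsets of $S$ in randomized polynomial time. For each $w$ with $w^\top\Sigma_Sw\le1$, with probability at least $1-\delta$ some listed set $S'$ satisfies*
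$$\mu\{j\in S\setminus S':|w\cdot x_j|\le\lambda_*\}\le\delta,\qquad\mu\{j\in S':|w\cdot x_j|\ge\tfrac12\}\le\delta .$$

**Proof:** Work in whitened coordinates, and let $\eta$ be a small multiple of $\delta$. Take the tree and the constant $C_0$ from Lemma 5.1 with error $\eta^2$. Take the scales $\lambda_l$ from Theorem 4.1. For each $l$, compute $\psi^{(l)}$ by Lemma 5.2 with parameters $\lambda_l,\eta$. Let
$$b=\frac1{2L}\sum_{l<L}\psi^{(l)}.$$
Then $|b|_\mu^2\preceq1$, and $b$ takes values in the span of its $n^{O(1)}$ coefficient vectors. We check the hypotheses of Lemma 5.3 in this span.

On each controlled leaf $\rho$, Theorem 3.1 gives tame $\eta$-proxies $u_{\rho,l}$. Let $K$ bound their degrees in $s$, and let $\bar u_\rho=\frac1L\sum_{l<L}u_{\rho,l}$. Let $u\in\mathbb R^S$ have entries $\bar u_\rho(w,s_j)$ on controlled leaves and 0 elsewhere. For any polynomials $p,p',t$ we have $(p-p')^2\preceq\big((1+t^2)(p-p')\big)^2$. Comparing residuals by (12) and (14) therefore gives
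$$\tilde{\mathbf E}|2b-u|_\mu^2=O(\eta^2).$$

For each controlled $\rho$ and each set $A$ of at most $K$ free bits, define
$$a_{\rho,A}=\mathbf 1_{S\cap\rho}\,\chi_A/\sqrt{2\pi_\rho}.$$
By (12), $|\sum c_{\rho,A}a_{\rho,A}|_\mu^2\le\sum c_{\rho,A}^2$. Taking adjoints gives hypothesis 1. Projecting these vectors onto the span above changes none of the relevant inner products.

For $v=\Pi b$, put $v_\rho=\sqrt{2/\pi_\rho}\sum_A(a_{\rho,A},v)_\mu\,\chi_A$. Then
$$(u,v)_\mu=\sum_\rho\pi_\rho\,\mathbf E_\rho[\bar u_\rho v_\rho],\qquad\sum_\rho\pi_\rho\,\mathbf E_\rho[v_\rho^2]\preceq2.$$
Each $\pi_\rho$ is at least a constant, so each $v_\rho$ is tame. If $\tilde{\mathbf E}\sum(a_{\rho,A},v)_\mu^4$ is below a small enough constant, Theorem 4.1 applies on every controlled leaf. It gives $\tilde{\mathbf E}(u,v)_\mu\le O(\eta)$, and so
$$\tilde{\mathbf E}|v|_\mu^2=\tilde{\mathbf E}(b,v)_\mu\le O(\eta).$$
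This is the contrapositive of hypothesis 2, with threshold $O(\eta)$.

Double the vectors listed by Lemma 5.3. By (7) and (14), with probability $1-O(\eta)$ one of them, say $f$, is within squared distance $O(\eta)$ of the vector with entries $\frac1L\sum_{l<L}h_{\lambda_l}(w\cdot x_j)$. Such an entry is at least $4/5$ when $|w\cdot x_j|\le\lambda_*:=\lambda_L/2$. It is at most $1/26$ when $|w\cdot x_j|\ge1/2$. So $S'=\{j\in S:f_j\ge1/2\}$ has the required properties. □

### 5.4 Isolating the scales

**Proposition 5.5** *Fix $T$ and $\kappa>0$. There is a constant $C_2$ with the following property. One can compute a family $\mathcal S$ of $n^{O(1)}$ subsets of $[M]$ in randomized polynomial time. For each $w$ and each subcube $\rho$ fixing at most $T$ bits, with probability at least $1-\kappa$ some $S\in\mathcal S$ satisfies*
$$\mu(\rho\setminus S)\le\kappa,\qquad w^\top\Sigma_Sw\le C_2^2\;w^\top\Sigma_\rho w.$$

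**Proof:** Let $C_4\geq1$ be the constant from Lemma 2.1 in the inequality $\mathbf E[P^4]\preceq C_4\mathbf E[P^2]^2$ for degree $d$. We may assume $\kappa\le\alpha^T/(32C_4)$. Put $C_1=8/\kappa^2$ and $\delta=\kappa/(20C_1)$. Let $C_2=\sqrt{2/\delta}/\lambda_*$, where $\lambda_*$ comes from Proposition 5.4.

Starting from $S=[M]$, run the following recursion to depth $\lceil4C_1\rceil$.

> 1. Give each $j\in S$ the score $\frac1M\tilde{\mathbf E}(w\cdot\tilde x_j)^4$, where $\tilde{\mathbf E}$ has degree 4 and maximizes the total score. If the total exceeds $C_1$, delete one point with probability proportional to its score, whiten again, and repeat this step.
> 2. Add $S$ to $\mathcal S$.
> 3. Recurse on every set listed by Proposition 5.4.

Fix the target $w$ and $\rho$. We follow one path of the recursion and show that $\mu(\rho\setminus S)\le\kappa$ along it.

*Deletions.* Suppose this invariant holds. Let $P$ be a linear form in $\Phi$ with $\|P_\rho\|_2=1$. By (12) and Cauchy–Schwarz,
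$$\frac1M\sum_{j\in S\cap\rho}P(s_j)^2\ge\frac{\pi_\rho}2-\sqrt{2\kappa\pi_\rho C_4}\ge\frac{\pi_\rho}4.$$
Thus $\Sigma_\rho\le(4/\pi_\rho)\Sigma_S$. The points of $\rho$ then have total score at most $2\pi_\rho C_4(4/\pi_\rho)^2\le1/\kappa$. So each deletion hits $\rho$ with conditional probability at most $\kappa/8$. A path has at most $M$ deletions. By a Chernoff bound, the deletions made while the invariant holds remove measure at most $\kappa/4$ from $\rho$, except with probability $e^{-\Omega(\kappa M)}$.

*Recursive steps.* Suppose $S$ reaches step 2 but violates the second conclusion. Rescale $w$ so that $w^\top\Sigma_Sw=1$. The fourth moment of $w\cdot x_j$ on $S$ is at most $C_1$, so
$$\mu\{j\in S:|w\cdot x_j|\ge1/2\}\ge1/(2C_1).$$
Since $w^\top\Sigma_\rho w<C_2^{-2}$, inequality (12) gives $\mu\{j\in\rho:|w\cdot x_j|>\lambda_*\}\le\delta$.

Follow the child $S'$ promised by Proposition 5.4. This removes measure at least $1/(2C_1)-\delta\ge1/(4C_1)$ from $S$, and at most $2\delta$ from $\rho$.

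There can be at most $4C_1$ such steps, so the path reaches a set satisfying the second conclusion. The total loss from $\rho$ is at most $\kappa/4+8C_1\delta<\kappa$, which maintains the invariant. The failure probability is at most $(4C_1+1)\delta+e^{-\Omega(\kappa M)}\le\kappa$. □

### 5.5 Regression

**Proof of Theorem 1.4:** It suffices to obtain error and failure probability $O(\epsilon)$. Append a constant attribute. The source has finite support, so we may write the halfspace as $\mathrm{sgn}(P)$, where $P=w\cdot\Phi$ never vanishes.

Take the tree of Lemma 2.2(b) with error $\epsilon$, and let $T,\gamma$ be its constants. Order its leaves $\rho_1,\rho_2,\dots$ so that $\sigma_i=\|P_{\rho_i}\|_2$ is nondecreasing. Run Proposition 5.5 with $\kappa=\epsilon2^{-T}$. With probability at least $1-\epsilon$, every leaf $\rho_i$ has a corresponding set $S_i\in\mathcal S$. Let
$$A_i=S_i\setminus\bigcup_{i'<i}S_{i'},\qquad C_3=C_2\sqrt{2^T/\epsilon}.$$

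Call $j$ *exceptional* if one of the following holds for some $i$:

- $j\in\rho_i\setminus S_i$;
- $j\in\rho_i$ and $|P(s_j)|<\gamma\sigma_i$;
- $j\in S_i$ and $|P(s_j)|>C_3\sigma_i$.

By (13) and Markov's inequality, the exceptional points have measure at most $4\epsilon$. Any other point $j\in\rho_{i'}$ lies in $A_i$ for some $i\le i'$. Since $\sigma_i\le\sigma_{i'}$, the number $t_j=P(s_j)/(C_2\sigma_i)$ satisfies
$$\gamma/C_2\le|t_j|\le C_3/C_2.$$

Now use the identity $\mathrm{sgn}(t)=\frac2\pi\int_0^\infty\frac{t}{\lambda^2+t^2}\,d\lambda$. A truncated Riemann sum at right endpoints gives a fixed finite combination
$$g(t)=\sum_\lambda c_\lambda\,t\,h_\lambda(t).$$
It satisfies $|g(t)-\mathrm{sgn}(t)|\le1$ for all $t\neq0$, and $|g(t)-\mathrm{sgn}(t)|\le\epsilon$ on the range above.

For each $S\in\mathcal S$ and each of these $\lambda$, compute $\psi^{S,\lambda}$ by Lemma 5.2, with a small enough constant $\eta$. The vector $\tilde w_i=\Sigma_{S_i}^{1/2}w/(C_2\sigma_i)$ lies in the unit ball, and $\tilde w_i\cdot\tilde x_j=t_j$ for $j\in A_i$. Replacing $t_jh_\lambda(t_j)$ by $t_j\psi_j^{S_i,\lambda}(\tilde w_i)$ changes it by at most $\lambda/2$ times the residual in (14). So the vector with entries
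$$\sum_\lambda c_\lambda\,(\tilde w_i\cdot\tilde x_j)\,\psi_j^{S_i,\lambda}(\tilde w_i)\quad\text{for }j\in A_i,$$
and 0 outside $\bigcup_iA_i$, has average distance at most $6\epsilon$ from $\mathrm{sgn}(P)$.

Finally we define $\mathcal F$ without reference to the target. For every sequence $S_1,\dots,S_i\in\mathcal S$ with $i\le2^T$ and every $\lambda$, take the coefficient vectors of the polynomial map
$$w\mapsto\big((w\cdot\tilde x_j)\,\psi_j^{S_i,\lambda}(w)\big)_j,$$
with entries outside $S_i\setminus\bigcup_{i'<i}S_{i'}$ set to zero. Let $\mathcal F$ be the span of all these vectors. It contains the approximator above. Its dimension is at most $n^{O(1)}$, independently of $M$. □

**Proof of Theorem 1.2:** Let $f=F(\mathrm{sgn}P_1,\dots,\mathrm{sgn}P_k)$ attain $\mathrm{Opt}$, where no $P_i$ vanishes on the support. Then
$$f=\sum_{A\subseteq[k]}\hat F(A)\,\mathrm{sgn}\Big(\prod_{i\in A}P_i\Big),\qquad|\hat F(A)|\le1.$$
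Each sign is a halfspace in the monomials of degree at most $k$, and these monomials form a $(dk,\alpha)$-source. Apply Theorem 1.4 to this source with error $\epsilon2^{-k}$. With probability at least $1-\epsilon$, the space $\mathcal F$ approximates $f$ within $\epsilon$. Let $M$ be an even polynomial, large enough for Theorem 1.4 and much larger than $\epsilon^{-3}$ times the bound on $\dim\mathcal F$.

The hypothesis stores $M/2$ labeled points, $M/2-1$ unlabeled points, and its random bits. On input $x$ it does the following.

1. Add $x$ to the unlabeled points, order all $M$ points at random, and compute $\mathcal F$.
2. By linear programming, find $g\in\mathcal F$ with the least $L_1$ loss on the labeled half.
3. Choose the threshold $\theta$ with the least training error, and output $\mathrm{sgn}(g-\theta)$ at $x$.

As in [KKMS08], a uniformly random $\theta\in[-1,1]$ errs on example $j$ with probability at most $|g_j-y_j|/2$. The expected training error is therefore at most $\mathrm{Opt}+O(\epsilon)$.

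Condition on the ordered sample, all its labels, and the random bits used to compute $\mathcal F$. The labeled half is still a uniformly random half. Thresholds of vectors in $\mathcal F$ form a class of VC dimension at most $\dim\mathcal F+1$. By Sauer's lemma and Hoeffding's inequality for sampling without replacement, the expected error on the other half exceeds the expected training error by at most $\epsilon$.

The point $x$ is exchangeable with the other unlabeled points. Hence $\mathbf E[\mathrm{err}(h)]\le\mathrm{Opt}+O(\epsilon)$, and rescaling $\epsilon$ completes the proof. □

## 6 Conclusions

For fixed accuracy, functions of a constant number of halfspaces can be agnostically learned in polynomial time under any constant-degree image of polynomially many independent bits with bounded biases. The algorithm recovers neither the bits nor the map. Independence is used only to prove that certain convex programs on the observed data have good solutions.

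Three questions remain. First, we give no explicit bound on the exponent, and it would be good to know whether $n^{\mathrm{poly}(1/\epsilon)}$ time suffices for fixed $d$, $\alpha$, and $k$. Second, our proofs need $\alpha$ to be constant, while the results of [BOW10] for observed product distributions do not. Third, we do not know whether ordinary polynomial regression already succeeds under $\mathrm{NC}^0$ sources with Boolean attributes.
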